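\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{The Cost of Exponential Convergence in Constrained Distributed Optimization: Nearly Tight Multi-Agent Bit Bounds at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits $n\ge2$ agents must exchange to solve, to accuracy $\varepsilon$, a strongly convex problem in $\mathbb R^m$ with private constraint sets. For $m\ge13$ and all $\varepsilon$ below a threshold depending on $n$ and $m$, every randomized algorithm needs $\Omega(nm^2\log(1/\varepsilon))$ bits in the worst case. This holds even for projecting a known point onto an intersection of sets that contain a known ball, although at most $m$ agents then determine the solution. For Lipschitz, possibly non-smooth objectives and bounded sets containing a common ball, we give a deterministic algorithm that uses $O(nm^2\log(nm)\log(1/\varepsilon))$ bits, as $\varepsilon\to0$, on every connected graph. With a common objective, a hub and $n\ge m^5$, a randomized algorithm matches the lower bound up to a constant factor. Local computation is unrestricted throughout.
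\end{abstract}

\section{INTRODUCTION}

In constrained distributed optimization, each of $n$ agents holds a convex function and a convex subset of $\mathbb R^m$, and the agents minimize the sum of the functions over the intersection of the sets \cite{NOP}. Li, Zeng, Liang and Hong \cite{LZLH} showed that this problem admits exponential convergence even when the strongly convex objectives are non-smooth. With a sufficiently large penalty factor, their projected subgradient flow converges with an exponent that depends on neither $n$ nor $m$. The flow, however, reads the neighbors' states continuously. On a digital network, the relevant quantity is the exponent per transmitted bit, or equivalently the coefficient of $\log(1/\varepsilon)$ in the number of bits needed for accuracy $\varepsilon$.

The study of this quantity goes back to Tsitsiklis and Luo \cite{TL}, who proved an $\Omega(m\log(1/\varepsilon))$ bound for two agents. An $\Omega(nm\log(1/\varepsilon))$ bound for $n$ agents was obtained in \cite{AK}. For private convex sets and a public linear objective, Vempala, Wang and Woodruff gave a protocol with $O(nm^2\log m\log(m/\varepsilon))$ bits \cite[Theorem 1.12]{VWW}. Lower bounds quadratic in $m$ are known for one-way protocols \cite{DKS}, for certain binary oracles \cite{BKM}, and for exact solutions \cite{VWW}. None of these gives randomized algorithms a cost of order $nm^2$.

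There were good reasons to expect randomization to avoid such a cost. For a common objective, at most $m$ sets determine the solution, and an agent can check a candidate after receiving $O(m\log(1/\varepsilon))$ bits. For exact linear systems with $L$-bit entries, randomization lowers the cost from $\tilde\Theta(nm^2L)$ to $\tilde\Theta(m^2L+nm)$ \cite{VWW}. For well-conditioned linear programs, Ghadiri et al.\ \cite{GLP} reduce $nm^2$ to $nm^{1.5}$, with a quadratic dependence on $\log(1/\varepsilon)$. Their lower bound for linear feasibility is $\Omega(nmL)$, under a restriction on the number of rounds.

We show that, for general convex sets, the cost $nm^2$ per bit of accuracy cannot be avoided. Our contributions, all for sufficiently small $\varepsilon$, are the following.
\begin{enumerate}[a)]
\item For $m\ge13$, randomized algorithms need $\Omega(nm^2\log(1/\varepsilon))$ bits, with no restriction on rounds or on the form of the messages. The objective in the hard instances is a fixed squared distance, so the entire cost is due to the local constraints.
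\item A deterministic algorithm attains this bound up to a factor $\log(nm)$ on every connected graph, with private non-smooth objectives as well as private sets. With a common objective, a hub and $n\ge m^5$, the complexity is $\Theta(nm^2\log(1/\varepsilon))$.
\end{enumerate}

Section II collects tools and defines the communication models. Section III states the problem and a penalized form of it. Section IV gives the theorems and proves the upper bounds. Section V proves the lower bound, and Section VI concludes.

\textbf{Notations:} We write $\Vert\cdot\Vert$ for the Euclidean or operator norm, $\mathbb B$ for the closed unit ball of $\mathbb R^m$, and $\log$ for $\log_2$. Complex vectors and matrices carry the real inner product $\langle A,A'\rangle={\rm Re\,tr}(A^*A')$. For a convex body $P$ and an affine function $q$, let $\Vert q\Vert_P=\max_P|q|$.

\section{PRELIMINARIES}

\subsection{Convex Analysis}

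The first lemma is a standard error bound; see \cite{NOP}.

\begin{lemma}\label{lem:eb}
If finitely many closed convex sets $\Omega_i\subset\mathbb B$ contain a common ball of radius $\varrho$, then $\dist(x,\cap_i\Omega_i)\le(2/\varrho)\max_i\dist(x,\Omega_i)$ for all $x\in\mathbb B$.
\end{lemma}
\begin{proof}
Let $x_0$ be the center of the ball and $d=\max_i\dist(x,\Omega_i)$. The point $(\varrho x+dx_0)/(\varrho+d)$ is a convex combination of the projection of $x$ onto $\Omega_i$ and a point of the ball. It therefore lies in every $\Omega_i$, and its distance to $x$ is at most $2d/\varrho$.
\end{proof}

If a convex body $P\subset\mathbb R^m$ has centroid $0$, then $-P\subset mP$ \cite{Sch}, and a half-space with $0$ on its boundary contains at most a fraction $1-1/e$ of the volume of $P$ \cite{Gru}.

\begin{lemma}\label{lem:cut}
Let $x$ be the centroid of $P$, and let $q\ne0$ be affine with $q(x)\ge-\Vert q\Vert_P/(10m^2)$. Then $\vol(P\cap\{q\le0\})\le\frac34\vol(P)$.
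\end{lemma}
\begin{proof}
Take $x=0$. The case $q(0)\ge0$ is immediate. Otherwise put $g=q-q(0)$. Some $y\in P$ satisfies $g(y)\le-\Vert g\Vert_P/m\le-9m|q(0)|$. The homothety with center $y$ and ratio $(1+1/(9m))^{-1}$ maps $P\cap\{q\le0\}$ into $P\cap\{g\le0\}$. Hence the volume fraction is at most $e^{1/9}(1-1/e)<3/4$.
\end{proof}

By Auerbach's lemma, the affine functions have a basis of $\Vert\cdot\Vert_P$-unit vectors in which every coordinate of $q$ has modulus at most $\Vert q\Vert_P$. To \emph{round $q$ to precision $\zeta$} means to round these $m+1$ coordinates to multiples of $\zeta/(m+1)$. The error in $\Vert\cdot\Vert_P$ is at most $\zeta$.

\subsection{Communication Models}

Agents may share a random seed and may apply arbitrary Borel measurable rules to what they know.

A \emph{scheduled algorithm} of cost $B$ on a graph fixes a sequence of $B$ directed links in advance. On each link in turn, the sender transmits one bit, computed from its data, the seed and the bits it has received. Every agent then outputs a point.

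In a \emph{hub protocol}, agent $n$ is the hub. In each \emph{step}, the hub adaptively chooses another agent, sends it one bit and receives one bit. The reply depends on that agent's data, the seed and the bits it has received so far. The hub produces the output, and the cost is the worst-case number of steps. Up to a constant factor, this includes the coordinator model of \cite{VWW,GLP}.

By relaying each bit, a hub simulates a scheduled algorithm of cost $B$ in at most $2B$ steps. A lower bound for hub protocols thus applies to every graph.

We also use the rectangle property. In a deterministic two-party protocol with at most $k$ bits, there are at most $2^k$ transcripts, and the inputs leading to each transcript form a product set.

\section{FORMULATION AND REFORMULATION}

\subsection{Problem Formulation}

Agent $i\in\{1,\dots,n\}$, where $n\ge2$, knows a function $f_i$ and a set $\Omega_i\subset\mathbb R^m$. The problem is
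\begin{equation}\label{prob}
\min\ \sum_{i=1}^nf_i(x)\quad{\rm s.t.}\quad x\in\cap_{i=1}^n\Omega_i .
\end{equation}
We use a quantitative form of the assumptions of \cite{LZLH}, with public constants $\varrho,c,\beta>0$.

\begin{assumption}\label{a1}
The sets $\Omega_i\subset\mathbb B$ are closed and convex, and contain a common ball of radius $\varrho$.
\end{assumption}
\begin{assumption}\label{a2}
Each $f_i$ is $c$-Lipschitz on $\Omega_i$, and $f_i-\frac\beta2\Vert\cdot\Vert^2$ is convex there.
\end{assumption}
\begin{assumption}\label{a3}
The communication graph is undirected, connected and known to the agents.
\end{assumption}

Let $x^*$ be the unique solution. An algorithm has \emph{accuracy $\varepsilon$} on a class of instances if, for each instance, all its outputs are within $\varepsilon$ of $x^*$ with probability at least $2/3$.

\subsection{Reformulation}

Like \cite{LZLH}, our algorithm starts from an exact penalty, but we penalize the distances to the local sets. Put $K=2(nc+1)/\varrho$ and
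\[
F_i(x)=\min_{y\in\Omega_i}\{f_i(y)+c\Vert x-y\Vert\}+K\dist(x,\Omega_i),\qquad F=\sum_{i=1}^nF_i .
\]
Each $F_i$ is convex and $\Gamma$-Lipschitz with $\Gamma=c+K$, and it equals $f_i$ on $\Omega_i$.

\begin{lemma}\label{lem:pen}
Under Assumptions \ref{a1} and \ref{a2}, for $x\in\mathbb B$ the gap $G=F(x)-F(x^*)$ is nonnegative, and $\Vert x-x^*\Vert\le G+\sqrt{2G/(n\beta)}$.
\end{lemma}
\begin{proof}
Let $y$ be the projection of $x$ onto $\cap_i\Omega_i$. Lemma \ref{lem:eb} and strong convexity give
\[
F(x)\ge F(y)+(K\varrho/2-nc)\Vert x-y\Vert\ge F(x^*)+\frac{n\beta}2\Vert y-x^*\Vert^2+\Vert x-y\Vert ,
\]
which implies both claims.
\end{proof}

\section{MAIN RESULTS}

\subsection{Limit on the Convergence Rate}

Let $e_m$ be the last coordinate vector. Denote by $\mathcal P$ the class of instances in which every $f_i$ equals $\frac12\Vert x+e_m\Vert^2$ and every $\Omega_i\subset\mathbb B$ is a closed convex set containing the ball of radius $1/3$ about $e_m/2$. These instances satisfy Assumptions \ref{a1} and \ref{a2} with $(\varrho,c,\beta)=(1/3,2,1)$.

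\begin{theorem}\label{thm:low}
There is an absolute constant $c_0>0$ with the following property. For all $n\ge2$ and $m\ge13$ there is $\varepsilon_0(n,m)>0$ such that, for $\varepsilon\le\varepsilon_0(n,m)$, every randomized hub protocol with accuracy $\varepsilon$ on $\mathcal P$ has cost at least
\[
c_0\,nm^2\log(1/\varepsilon).
\]
The same holds for scheduled algorithms on any graph.
\end{theorem}

The proof occupies Section V.

\begin{remark}
Let $m\ge13$, and suppose a schedule carries $\mathcal R$ bits per unit time in total. By Theorem \ref{thm:low}, an error guarantee $C2^{-\alpha t}$ on $\mathcal P$ forces $\alpha\le\mathcal R/(c_0nm^2)$, even if $C$ depends on $n$ and $m$. In particular, no such implementation of the flow in \cite{LZLH} retains its dimension-free exponent at a fixed data rate.
\end{remark}

\begin{remark}
Theorem \ref{thm:low} does not follow from a two-party bound by the usual symmetrization, which sets one agent against all the others \cite{PVZ}. The others could solve their joint problem and send the answer to the remaining agent. Under an exchangeable distribution, that agent objects with probability at most $m/n$. For large $n$, this two-party game costs only $O(m\log(1/\varepsilon))$ bits on average.
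\end{remark}

\subsection{Distributed Finite-Bit Algorithm}

Cutting-plane methods with rounded cuts were used in \cite{TL,VWW}. For a sum of private functions, the local subgradients may nearly cancel, so a direct implementation needs longer messages as the accuracy increases. We avoid this by keeping a reference minorant at each agent. A large deviation from the reference yields a cut by itself, and small deviations can be summed with few bits.

Subtract constants so that $F_i(0)=0$, and put $\eta=1/(100m^2)$. Agent $i$ stores an affine function $\ell_i$. All agents store $\ell=\sum_i\ell_i$, a convex set $P$, a point $\bar x$ and numbers $L,\Delta$. Initially $\ell_i=-\Gamma$, $P=\mathbb B$, $\bar x=0$, $L=0$ and $\Delta=n\Gamma$.

If $\vol(P)=0$, an iteration changes nothing. Otherwise let $x$ be the centroid of $P$. Agent $i$ takes an affine $\tau_i\le F_i$ with $\tau_i(x)=F_i(x)$ and sets $d_i=\tau_i-\ell_i$. All rounding uses a common basis.
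\begin{enumerate}[a)]
\item If $\Vert d_i\Vert_P>\Delta/\eta$ for some $i$, one such agent rounds $d_i/\Vert d_i\Vert_P$ to precision $\eta$ and announces the result $q$. Replace $P$ by $P\cap\{q\le2\eta\}$.
\item Otherwise each agent rounds $d_i$ to precision $\eta\Delta/n$, obtaining $\hat d_i$, and sets $\tilde\ell_i=\ell_i+\hat d_i-\eta\Delta/n$. The network computes $\tilde\ell=\sum_i\tilde\ell_i$. If $\tilde\ell(x)+2\eta\Delta<L$, set $L=\tilde\ell(x)+2\eta\Delta$ and $\bar x=x$. Next, if $\Vert\tilde\ell-L\Vert_P\ge\Delta/2$, replace $P$ by $P\cap\{\tilde\ell\le L\}$. If not, replace every $\ell_i$ by $\tilde\ell_i$ and halve $\Delta$.
\end{enumerate}

\subsection{Convergence Rate Analysis}

\begin{theorem}\label{thm:up}
Under Assumptions \ref{a1}--\ref{a3}, each iteration can be scheduled with $O(m\log(nm))$ bits on each edge of a spanning tree. After $k$ iterations,
\begin{equation}\label{rate}
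F(\bar x)-F(x^*)\le2n\Gamma\,(3/4)^{k/(2m)} .
\end{equation}
Hence, for all $\varepsilon$ below a threshold depending on $n,\varrho,c,\beta$, accuracy $\varepsilon$ costs $O(nm^2\log(nm)\log(1/\varepsilon))$ bits, with an absolute implied constant.
\end{theorem}
\begin{proof}
Each agent sends its parent either one cut of type a) from its subtree or, if there is none, the sum of the integer coordinate vectors of the $\hat d_i$ in its subtree. The root sends the result back down. Each message consists of a flag and $m+1$ integers of size polynomial in $nm$, and can be padded to a fixed length.

We claim that the following relations, which hold initially, are preserved:
\begin{equation}\label{inv}
F(\bar x)\le L,\qquad \{y\in\mathbb B:F(y)\le L\}\subset P,\qquad \ell_i\le F_i\ \text{ and }\ \ell\ge L-\Delta\ \text{ on }P .
\end{equation}
In case a), if $y\in P$ and $F(y)\le L$, then
\[
d_i(y)\le F_i(y)-\ell_i(y)\le F(y)-\ell(y)\le\Delta ,
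\]
so $q(y)\le2\eta$. In case b), $\tilde\ell_i\le F_i$ on $P$ and $F(x)\le\tilde\ell(x)+2\eta\Delta$. This justifies the updates of $L$, $\bar x$ and $P$. When $\Delta$ is halved, $\tilde\ell\ge L-\Delta/2$ on $P$. This proves (\ref{inv}).

Every cut satisfies the hypothesis of Lemma \ref{lem:cut}. In case a), $d_i(x)\ge0$, so $q-2\eta$ has value at least $-3\eta$ at $x$ and norm at least $1-3\eta$. In case b), $\tilde\ell-L$ has value at least $-2\eta\Delta$ at $x$ and norm at least $\Delta/2$. Thus each iteration either halves $\Delta$ or multiplies $\vol(P)$ by at most $3/4$.

By (\ref{inv}), $x^*\in P$ and $0\le L-F(x^*)\le\Delta$. Also, with $\theta=(L-F(x^*))/(2n\Gamma)\le1/2$, the set $(1-\theta)x^*+\theta\mathbb B$ lies in $\{F\le L\}\cap\mathbb B$, so $\theta^m\le\vol(P)/\vol(\mathbb B)$. One of the two kinds of progress occurs at least $k/2$ times, and either gives (\ref{rate}). Lemma \ref{lem:pen} completes the proof.
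\end{proof}

Clarkson's sampling method \cite{Cla} removes the logarithmic factor in large networks with a hub.

\begin{theorem}\label{thm:hub}
Let Assumption \ref{a1} hold and $n\ge m^5$. Suppose all agents hold the same function $f$, which is $c$-Lipschitz and $\beta$-strongly convex on $\mathbb B$. For all sufficiently small $\varepsilon$, a randomized hub protocol attains accuracy $\varepsilon$ at cost $O(nm^2\log(1/\varepsilon))$, with an absolute implied constant. If also $m\ge13$, the optimal hub cost on $\mathcal P$ is $\Theta(nm^2\log(1/\varepsilon))$.
\end{theorem}
\begin{proof}
For a set $R$ of agents, let $x_R$ minimize $f$ over $\mathbb B\cap\bigcap_{i\in R}\Omega_i$. Helly's theorem, applied to these $\Omega_i$ and $\{x\in\mathbb B:f(x)<f(x_R)\}$, gives a subset of at most $m$ agents with the same minimizer. Call it a basis of $R$.

Put $\zeta=\varepsilon^3$, $s=\lceil m\sqrt n\rceil$ and $D=\{n\}$, and perform $m+1$ rounds. In each round, let $R$ consist of $D$ and $s$ independent uniform draws of agents. Using Theorem \ref{thm:up} on the star formed by $R$, find a point $\tilde x$ of a fixed $\zeta/2$-net of $\mathbb B$ with $\Vert\tilde x-x_R\Vert\le\zeta$. Send it to everyone, using $O(m\log(1/\zeta))$ bits per agent. Every agent with $\dist(\tilde x,\Omega_i)>\zeta$ objects and joins $D$. Abort if more than $3(m+1)\sqrt n$ agents have objected. Otherwise output the broadcast point with the largest value of $f$.

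An objecting agent has $x_R\notin\Omega_i$. Among $s+1$ draws, at most $m$ change the minimizer when deleted. By symmetry, the expected number of objections in a round is at most $nm/(s+1)\le\sqrt n$. The protocol therefore aborts with probability at most $1/3$.

No agent objects twice. Hence, if there is no abort, some round has no objection from a fixed basis of $\{1,\dots,n\}$. In that round $x_R$ is within $2\zeta$ of each set in the basis, and Lemma \ref{lem:eb} gives $f(x_R)\ge f(x^*)-4c\zeta/\varrho$. Since $x^*$ is feasible for every $R$, the round selected for output satisfies
\[
\frac\beta2\Vert x_R-x^*\Vert^2\le f(x^*)-f(x_R)\le4c\zeta/\varrho+2c\zeta .
\]
This gives accuracy $\varepsilon$ for small $\varepsilon$. As $|R|=O(m\sqrt n)$, the cost is $O((nm^2+\sqrt n\,m^4\log(nm))\log(1/\varepsilon))$. The second term is at most a constant times the first when $n\ge m^5$.
\end{proof}

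\section{PROOF OF THE LOWER BOUND}

The solution of a hard instance is determined in about $m/11$ successive levels. At each level, one agent dictates the next correction, and a constant fraction of the agents must be examined to find it. Examining agent $i$ at the current point $z$ requires an approximation of $U_iz$, where the unitary matrix $U_i$ is hidden between that agent and the hub. If this could be done cheaply before the next correction is found, then repeating a short part of the protocol would reveal $U_i$ cheaply. We first show that the latter is impossible.

Several ingredients have precedents. Determinant characters were used for lower bounds over finite fields in \cite{SW}, and harmonic analysis of high-precision inner products appears in \cite{GLP}. Nested convex instances appear in \cite{AKZ}. Subsection C uses the density-restoring partition of \cite{GPW}, and the repetition in Subsection D is a forking argument in the sense of \cite{PS}.

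Throughout, set
\[
r=\lfloor(m-2)/11\rfloor,\qquad T=r+1,\qquad N=n-1,\qquad\delta=M^{-T},
\]
where $M$ is a large integer. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$ with $n,m$ fixed, and are uniform over protocols.

\subsection{A Hidden Unitary Matrix}

Let $X\in\mathbb C^{r\times4r}$ and $Y\in\mathbb C^{4r\times r}$ have independent entries, uniform on the unit square. Let $U$ be an independent Haar unitary $r\times r$ matrix, and put $W=\delta U-XY$.

\begin{lemma}\label{lem:unit}
Suppose Alice knows $(X,W)$ and Bob knows $Y$. They run a randomized protocol with at most $r^2\log(1/\delta)+O(1)$ bits, and Alice outputs $\hat U$. Then, for each fixed $C_0$,
\[
\Pr(\Vert\hat U-U\Vert\le C_0/M)=O(1/M).
\]
\end{lemma}
\begin{proof}
We first show that, uniformly over Borel sets $A,B$ and integers $|k|\ge4r$,
\begin{equation}\label{disc}
\big|\E[1_A(X,W)1_B(Y)(\det U)^k]\big|=O(\delta^{2r^2}).
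\end{equation}
We may restrict $A$ to $X$ in its unit cube and $W$ in a bounded set depending only on $r$. For $Z\in\mathbb C^{r\times r}$, define $p(Z)=\E[1_A(X,Z-XY)1_B(Y)]$. This function has compact support. It is continuous, since for almost every $X$ the conditional law of $XY$ has a density, and the convolution of a bounded function with an integrable one is continuous.

Put $a_\Theta(X)=\int1_A(X,W)e^{-\ii\langle\Theta,W\rangle}dW$, so that $\Vert a_\Theta\Vert_{L^2}=O(1)$. Since $\langle\Theta,XY\rangle=\langle\Theta Y^*,X\rangle$, the Fourier transform of $p$ is
\[
\hat p(\Theta)=\E[1_B(Y)\,\hat a_\Theta(\Theta Y^*)].
\]
The map $Y\mapsto\Theta Y^*$ has real Jacobian $|\det\Theta|^{8r}$. The Cauchy--Schwarz inequality and Plancherel's theorem yield
\begin{equation}\label{phat}
|\hat p(\Theta)|=O(|\det\Theta|^{-4r}).
\end{equation}

Let $\chi(\Theta)=\E[(\det U)^ke^{\ii\langle\Theta,U\rangle}]$, and let $s_1,\dots,s_r$ be the singular values of $\Theta$. To bound $|\chi|$, we may take $\Theta={\rm diag}(s_l)$ by Haar invariance. Multiply the rows of $U$ by independent uniform phases, and average over the phases first. This produces the factors
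\[
\frac1{2\pi}\int_0^{2\pi}e^{\ii k\phi}\exp\big(\ii s_l\,{\rm Re}(e^{\ii\phi}U_{ll})\big)\,d\phi .
\]
Each has modulus at most $1$. Each also has modulus at most $s_l^{4r}$, because the Taylor terms of degree below $4r$ integrate to zero. Thus $|\chi(\Theta)|\le\prod_l\min(1,s_l)^{4r}$.

The expectation in (\ref{disc}) equals $\E[p(\delta U)(\det U)^k]$. Apply Fourier inversion to a Gaussian smoothing of $p$, and let the smoothing vanish. By (\ref{phat}), the modulus of this expectation is at most a constant times
\[
\int|\det\Theta|^{-4r}|\chi(\delta\Theta)|\,d\Theta\le\delta^{4r^2-2r^2}\int\prod_l\max(1,s_l)^{-4r}\,d\Theta .
\]
In singular values, Lebesgue measure on $\mathbb C^{r\times r}$ has density proportional to $\prod_ls_l\prod_{l<l'}(s_l^2-s_{l'}^2)^2$ \cite{ER}. This is at most $\prod_l\max(1,s_l)^{4r-3}$. The last integral is therefore finite, and (\ref{disc}) follows.

Now let Alice also announce $\vartheta$, the argument of $\det\hat U$ rounded to a multiple of $1/M$. Fix the randomness of the protocol. There are $O(M\delta^{-r^2})$ transcripts, each corresponding to a rectangle on which $\vartheta$ is constant. Put $\phi=\arg\det U-\vartheta$ modulo $2\pi$. Since $\delta\le M^{-2}$, (\ref{disc}) gives
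\[
|\E e^{\ii k\phi}|=O(M\delta^{r^2})=O(1/M)\qquad(|k|\ge4r).
\]
Success implies $|\phi|\le1/H$ for a suitable integer $H$ of order $M$. The function $\Phi(\phi)=|H^{-1}\sum_{l=0}^{H-1}e^{\ii l\phi}|^2$ is at least $1/4$ there. Its Fourier coefficients lie in $[0,1/H]$ and sum to $1$. Hence the success probability is at most $4\E\Phi(\phi)\le32r/H+O(1/M)=O(1/M)$.
\end{proof}

\subsection{Hard Instances}

Draw $Y$ and independent pairs $(X_i,U_i)$, $i\le N$, as above, and put $W_i=\delta U_i-X_iY$. For each \emph{level} $j=1,\dots,T$, set
\[
a_j=M^{-6j},\qquad\rho_j=M^{-5}a_j=Ma_{j+1}.
\]
Partition $\mathbb C^r\times\mathbb C^r$ by a cubic grid of side $a_j$, with an independent uniform public shift. The cubes meeting the unit ball are the \emph{cells} of level $j$. Let $V\subset\mathbb C^r$ consist of the vectors whose real coordinates lie in $\{1,\dots,M\}$.

Agent $i\le N$ receives a random \emph{table} $\omega_i$. For each cell $Q$, the \emph{entry} $(i,Q)$ holds an independent uniform \emph{label}
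\[
(h_{iQ},v_{iQ})\in\Sigma=\{1,\dots,N\}\times V .
\]
We call $h_{iQ}$ its height.

Let $(z_Q,y_Q)$ be the center of a level-$j$ cell $Q$. Take a smooth cutoff $\kappa_Q$ supported in $Q$, with values in $[0,1]$, equal to $1$ at points of $Q$ at least $a_j/M$ from its boundary. Its first and second derivatives can be taken to be $O(M/a_j)$ and $O(M^2/a_j^2)$. For $p=(z,y)$, let $\varphi_0(p)=\Vert p\Vert^2/2$ if $\Vert p\Vert\le2$, and $\varphi_0(p)=2\Vert p\Vert-2$ otherwise. Define
\begin{equation}\label{phi}
\varphi_{ij}(p)=\varphi_0(p)+\sum_{Q\text{ of level }j}\kappa_Q(p)\Big[M^{-3}a_j^2(Nh_{iQ}+i)-2T\rho_j\langle v_{iQ},z-z_Q\rangle\Big].
\end{equation}
On $Q$, the linear term in the bracket is $O(M^{-4}a_j^2)$ and its gradient is $O(M^{-4}a_j)$. The sum is thus supported in $\{\Vert p\Vert<2\}$ and has gradient and Hessian $O(1/M)$. For large $M$, $\varphi_{ij}$ is convex and $3$-Lipschitz.

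For $w=(z,u,\theta)\in\mathbb C^r\times\mathbb C^{4r}\times\mathbb R^T$, put
\begin{align*}
\psi_i(w)&=\max_j\big\{\varphi_{ij}\big(z,\delta^{-1}(W_iz+X_iu)\big)-\theta_j\big\},\qquad i\le N,\\
\psi_n(w)&=\delta^{-2}\Vert u-Yz\Vert+\textstyle\sum_j\theta_j .
\end{align*}
The variable $w$ has $11r+1\le m-1$ real coordinates. We regard the $\psi_i$ as functions on $\mathbb R^{m-1}$ that ignore any others. The local sets are
\begin{equation}\label{sets}
\Omega_i=\{(\xi,s)\in\mathbb B:\ s\ge\delta^{25}\psi_i(\delta^{-22}\xi)\},\qquad i\le n .
\end{equation}
The right side of the inequality is convex and $O(\delta)$-Lipschitz in $\xi$, and it is $O(\delta)$ on the unit ball. So for large $M$, every instance belongs to $\mathcal P$. Note that $\Omega_n$ depends only on $Y$, whereas $\Omega_i$, $i\le N$, depends only on $(X_i,W_i,\omega_i)$ and the shifts.

The tables define a path. Start at $z_1=0$. Given $z_j$, let $Q_{ij}$ be the level-$j$ cell containing $(z_j,U_iz_j)$, and call the entries $(i,Q_{ij})$ \emph{visited}. Among these $N$ entries, the \emph{winner} is the unique one maximizing $Nh_{iQ_{ij}}+i$. Let $v_j$ be its vector, and put $z_{j+1}=z_j+\rho_jv_j$.

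Since $M\rho_{j+1}=M^{-5}\rho_j$, distinct sequences $(v_1,\dots,v_j)$ give points $z_{j+1}$ at least $\rho_j/2$ apart. A cell of level $j+1$ has diameter $O(\rho_j/M)$. Consequently,
\begin{equation}\label{sep}
\text{a cell of level $j+1$ can be visited for at most one sequence }(v_1,\dots,v_j).
\end{equation}

\begin{lemma}\label{lem:dec}
With probability $1-o(1)$ over the instance, a fixed decoding rule recovers $(v_1,\dots,v_T)$ from every point within $\delta^{44}$ of $x^*$.
\end{lemma}
\begin{proof}
The level-$j$ shift is independent of $(z_j,U_i)$. So with probability $1-O(1/M)$, every $(z_j,U_iz_j)$ is at least $2a_j/M$ from the boundary of $Q_{ij}$. Assume this, and write $z^\circ=z_{T+1}$.

If $\Vert z-z^\circ\Vert\le\rho_T$, then $\Vert z-z_j\Vert=O(M^{-4}a_j)$, so $\kappa_{Q_{ij}}(z,U_iz)=1$. Unitarity gives $\varphi_0(z,U_iz)=\Vert z\Vert^2$ for every $i$. The height terms in (\ref{phi}) differ by at least $M^{-3}a_j^2$, so the winner attains $\max_i\varphi_{ij}(z,U_iz)$. Hence the convex function $g(z)=\sum_j\max_i\varphi_{ij}(z,U_iz)$ satisfies
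\begin{equation}\label{quad}
g(z)=g(z^\circ)+T\Vert z-z^\circ\Vert^2\qquad\text{for }\Vert z-z^\circ\Vert\le\rho_T .
\end{equation}

Let $\psi=\max_{i\le n}\psi_i$. The second argument of $\varphi_{ij}$ in $\psi_i$ is $y_i=U_iz+\delta^{-1}X_i(u-Yz)$. By the Lipschitz bound, for large $M$,
\[
(T+1)\psi(w)\ge\delta^{-2}\Vert u-Yz\Vert+\sum_j\max_{i\le N}\varphi_{ij}(z,y_i)\ge g(z).
\]
Equality holds at $w^\circ=(z^\circ,Yz^\circ,\theta^\circ)$, where $\theta_j^\circ=\max_i\varphi_{ij}(z^\circ,U_iz^\circ)-g(z^\circ)/(T+1)$.

The point $(\delta^{22}w^\circ,\delta^{25}\psi(w^\circ))$ is feasible and has norm $O(\delta^{22})$. Each objective equals $\frac12+s+\frac12\Vert x\Vert^2$ at $x=(\xi,s)$. By comparison, the last coordinate of $x^*$ is at most $\delta^{25}\psi(w^\circ)+O(\delta^{44})$. If $(\xi,s)$ is within $\delta^{44}$ of $x^*$, then $w=\delta^{-22}\xi$ therefore satisfies
\begin{equation}\label{near}
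\psi(w)\le\psi(w^\circ)+O(\delta^{19}).
\end{equation}
Its component $z$ has $g(z)\le g(z^\circ)+O(\delta^{19})$. As $\rho_T\ge\delta^9$, convexity and (\ref{quad}) give $\Vert z-z^\circ\Vert<\rho_T/5$. Choosing the sequence whose endpoint is nearest to $z$ recovers the path.
\end{proof}

\subsection{Many Agents Are Examined at Every Level}

Put
\[
b=\tfrac13r^2\log(1/\delta),\qquad S=\lfloor Nb/300\rfloor,\qquad\gamma=S^{-2}.
\]
Thus $S$ is of order $\log M$. Suppose, for a contradiction, that a hub protocol has accuracy $\delta^{44}$ on $\mathcal P$ and at most $S$ steps. Pad it to exactly $S$ steps, and run it on the random instance (\ref{sets}).

We add some bookkeeping, which is never transmitted. Agent $i$ maintains a set $A_i$ of tables containing $\omega_i$, and a set of \emph{open} entries on which all tables in $A_i$ agree. Its other entries are \emph{closed}. The invariant is that, for every set $J$ of its closed entries and every $\lambda\in\Sigma^J$,
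\begin{equation}\label{dense}
\frac{|\{\omega\in A_i:\omega|_J=\lambda\}|}{|A_i|}\le\Big(\frac{e^\gamma}{|\Sigma|}\Big)^{|J|}.
\end{equation}
Initially $A_i$ contains all tables and no entry is open.

When agent $i$ replies, let $A'$ consist of the tables in $A_i$ that would give the same reply. Using a fixed rule, choose an inclusion-maximal set $J$ of closed entries, together with $\lambda$, such that a fraction at least $(e^\gamma/|\Sigma|)^{|J|}$ of $A'$ agrees with $\lambda$ on $J$. The empty set qualifies, so such a choice exists. If $\omega_i|_J=\lambda$, take this part of $A'$ as the new $A_i$, and open $J$. Otherwise delete the part from $A'$ and repeat. The procedure terminates, and maximality restores (\ref{dense}). Agent $i$ can carry it out from its own view.

Let $\mathcal H_t$ record the seed, the shifts, all matrices, and the transcript and bookkeeping through step $t$. The hub's next action is determined by $\mathcal H_t$. The next step then adds only the part, in a partition of one $A_i$, that contains $\omega_i$. By induction, given $\mathcal H_t$ the tables are independent and uniform on the sets $A_i$.

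Write $\Pr_t$ for the law obtained by keeping $\mathcal H_t$, redrawing all closed entries independently and uniformly, and recomputing the path.

\begin{lemma}\label{lem:book}
With probability $1-o(1)$, at most $S^4$ entries are ever opened. Moreover, every event $E$ determined by $\mathcal H_t$ and the visited labels satisfies
\begin{equation}\label{comp}
\Pr(E\mid\mathcal H_t)\le e^{\gamma NT}\Pr\nolimits_t(E\mid\mathcal H_t),\qquad|\Pr(E)-\Pr\nolimits_t(E)|=O(S^{-2}).
\end{equation}
\end{lemma}
\begin{proof}
If agent $i$ has $k_i$ closed entries, put $D_i=\ln(|\Sigma|^{k_i}/|A_i|)\ge0$. Initially $D_i=0$. An update increases $D_i$ by at most $\ln(|A_i|/|A'|)-\gamma|J|$, where $A_i$ is the old set and $A'$ is the remainder when the procedure stops.

The expectation of this logarithm is at most $\ln2+1<2$. Indeed, restriction to the reply contributes at most $\ln2$. Within a reply class of size $k$, list the tables in reverse order of removal. The $l$-th table has $|A'|\ge l$, and $k^{-1}\sum_{l\le k}\ln(k/l)\le1$. Summing over steps, the expected number of open entries is at most $2S/\gamma=2S^3$. Markov's inequality proves the first claim.

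Given $\mathcal H_t$, prescribing the $NT$ visited labels determines the $NT$ distinct visited entries. Independence and (\ref{dense}) bound the probability of this prescription by $e^{\gamma NT}$ times its probability under $\Pr_t$. Summation proves the first inequality in (\ref{comp}). Applying it also to the complement proves the second.
\end{proof}

Let $\sigma_j$ be the first time at which a visited entry of level at least $j$ is open, with $\sigma_j=S$ if there is no such time. Then $1\le\sigma_1\le\dots\le\sigma_{T+1}=S$. A visited entry of level $j$ is \emph{timely} if it is open at time $\sigma_{j+1}$.

\begin{lemma}\label{lem:many}
For large $M$ and each $j\le T$, with probability at least $0.19$ more than $N/10$ entries of level $j$ are timely.
\end{lemma}
\begin{proof}
We first show that the winner is timely with probability at least $2/3-o(1)$. Fix $t$. Under $\Pr_t$, condition on $\mathcal H_t$, the visited labels below level $j$ and the visited heights at level $j$. This determines the winner. If the winner is closed, then $v_j$ is uniform on $V$. By (\ref{sep}), each open entry of a higher level can be visited for at most one value of $v_j$.

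Lemma \ref{lem:book} and a union bound over $t$ now show the following. Except with probability $O(S^5/|V|)+o(1)=o(1)$, the winner is open whenever a visited entry of a higher level is open. Likewise, the output is determined by $\mathcal H_S$. So the probability that it decodes to the correct $v_j$ while the winner is still closed is $O(1/|V|)$. Accuracy and Lemma \ref{lem:dec} prove the assertion.

Call an entry \emph{high} if its height is $N$. The winner is high with probability $1-(1-1/N)^N\ge1-1/e$. Put $k=\lfloor N/10\rfloor$, and let $\tau$ be the first time at which $k$ visited entries of level $j$ are open, or $S$ if this never happens. At most $k$ of them are open at $\tau$, since a step opens at most one.

Let $O_i$ be the event that $(i,Q_{ij})$ is open at $\tau$, and $H_i$ the event that it is high. The event $\{\tau=t\}\cap O_i^c$ is determined by $\mathcal H_t$ and the visited labels below level $j$. Conditional on it, $H_i$ has probability $1/N$ under $\Pr_t$. Summing (\ref{comp}) over $t$ gives
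\[
\Pr(H_i\cap O_i^c)=\Pr(O_i^c)/N+O(1/S).
\]
Since $\Pr(H_i)=1/N$, also $\Pr(H_i\cap O_i)=\Pr(O_i)/N+O(1/S)$. Hence some high visited entry of level $j$ is open at $\tau$ with probability at most $k/N+o(1)\le1/10+o(1)$.

With probability at least $2/3-1/e-1/10-o(1)>0.19$, the winner is therefore timely but closed at $\tau$. In that case at least $k+1$ entries of level $j$ are timely.
\end{proof}

\subsection{Every Examination Is Expensive}

\begin{lemma}\label{lem:fork}
With probability $1-o(1)$, there are no $i\le N$, $2\le j\le T$ and $0\le t<t'\le S$ such that all of the following hold:
\begin{enumerate}[(i)]
\item no visited entry of level $j-1$ is open at time $t$;
\item the entry $(i,Q_{ij})$ is open at time $t'$;
\item agent $i$ takes part in at most $b/2$ steps in $(0,t]$ and at most $b/(2r)$ steps in $(t,t']$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i,j,t,t'$. Let $E$ be the event that (i)--(iii) hold and at most $S^4$ entries are open at $t'$. Run the protocol to time $t$. Then make $r$ conditionally independent continuations to time $t'$, each with tables redrawn from their true conditional law given $\mathcal H_t$. By Jensen's inequality, $E$ holds in all of them with probability at least $\Pr(E)^r$.

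Let $Z\in\mathbb C^{r\times r}$ have as its columns the points $z_j$ of the $r$ continuations, and let $s_{\min}(Z)$ be its least singular value. We claim that
\begin{equation}\label{cond}
\Pr\big(\text{(i) holds in every continuation and }s_{\min}(Z)<\rho_{j-1}\big)=O(1/M).
\end{equation}
If $s_{\min}(Z)<\rho_{j-1}$, some column lies within $\sqrt r\rho_{j-1}$ of the complex span of the others. Fix a column, and condition on $\mathcal H_t$ and the other continuations. The column equals $z_{j-1}+\rho_{j-1}v_{j-1}$. Under $\Pr_t$, given $z_{j-1}$ and (i), the vector $v_{j-1}$ is uniform on $V$. It lies in a given real slab of width $2\sqrt r$ with probability $O(1/M)$. To see this, fix all its real coordinates except the one on which the normal of the slab is largest. Now (\ref{comp}) and a union bound over the columns give (\ref{cond}).

Alice, holding $(X_i,W_i)$, and Bob, holding $Y$, can simulate this experiment. The seed and shifts are public. Alice draws $\omega_i$ and plays agent $i$. Bob draws the matrices and tables of all other agents, and plays them and the hub. At time $t$ the conditional law is the product of the uniform laws on the bookkeeping sets, so both can redraw their tables without communicating.

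Only steps involving agent $i$ need communication. Encode each by three bits: a continuation flag, the hub's bit and the reply. Bob ends each of the $r+1$ phases with a stop flag, and does so early if the corresponding budget in (iii) would be exceeded. They exchange at most $3b+r+1=r^2\log(1/\delta)+O(1)$ bits.

At the end of each continuation, Alice picks one of her open entries uniformly at random, if there is one, and records the center $(z_Q,y_Q)$ of its cell. Let $\hat Z$ and $\hat Z'$ have these $z_Q$ and $y_Q$ as columns. She outputs $\hat U=\hat Z'\hat Z^{-1}$ if this is defined, and the identity otherwise.

Suppose $E$ holds in all continuations and $s_{\min}(Z)\ge\rho_{j-1}$. With conditional probability at least $S^{-4r}$, Alice picks the visited entry $(i,Q_{ij})$ every time. Then $\hat Z=Z+O(a_j)$ and $\hat Z'=U_iZ+O(a_j)$. Since $\rho_{j-1}=Ma_j$,
\[
\Vert\hat U-U_i\Vert\le\Vert\hat Z'-U_i\hat Z\Vert\,\Vert\hat Z^{-1}\Vert=O(1/M).
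\]
Lemma \ref{lem:unit} and (\ref{cond}) give $S^{-4r}(\Pr(E)^r-O(1/M))\le O(1/M)$, so $\Pr(E)=O(S^4M^{-1/r})$. There are $O(S^2)$ choices of $(i,j,t,t')$, and $S=O(\log M)$. A union bound and Lemma \ref{lem:book} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $S_i$ be the number of steps involving agent $i$, and let $\nu_i\le r$ count its timely entries at levels $2,\dots,T$. On the event of Lemma \ref{lem:fork},
\begin{equation}\label{count}
S_i\ge\frac{\nu_i}2\Big(\frac b{2r}-1\Big).
\end{equation}
This is clear if $S_i>b/2$. Otherwise apply the lemma to a timely entry of level $j$, with $t=\sigma_{j-1}-1$ and $t'=\sigma_{j+1}$. Conditions (i) and (ii) hold, so agent $i$ takes part in at least $b/(2r)-1$ steps in $(\sigma_{j-1},\sigma_{j+1}]$. Each step lies in at most two of these intervals, which proves (\ref{count}).

Lemma \ref{lem:many} gives $\E\sum_i\nu_i\ge0.019Nr$. Since $\sum_i\nu_i\le Nr$, for large $M$ some outcome in the event of Lemma \ref{lem:fork} has $\sum_i\nu_i\ge Nr/60$. For that outcome,
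\[
S=\sum_{i\le N}S_i\ge Nb/240-O(1),
\]
contradicting $S\le Nb/300$.

Thus accuracy $\delta^{44}$ requires more than $Nr^2\log(1/\delta)/900$ steps. Given a small $\varepsilon$, take $M=\lfloor\varepsilon^{-1/(44T)}\rfloor$. Then $\varepsilon\le\delta^{44}$ and $\log(1/\delta)\ge\log(1/\varepsilon)/45$. As $N\ge n/2$ and $r\ge m/23$, the theorem holds with $c_0=10^{-8}$, which includes the factor $2$ for scheduled algorithms.
\end{proof}

\begin{remark}
Suppose instead that the objective is the linear function $s$, and that the output need only be $\varepsilon$-optimal in value and within $\varepsilon$ of each set. Inequality (\ref{near}) still holds for $\varepsilon\le\delta^{44}$, and the rest of the proof is unchanged. The protocol of \cite[Theorem 1.12]{VWW} is therefore optimal up to its factor $\log m$, for $m\ge13$ and $\varepsilon\to0$.
\end{remark}

\section{CONCLUSION}

For $m\ge13$, the best worst-case exponent per transmitted bit for problem (\ref{prob}) is of order $1/(nm^2)$, up to a factor $\log(nm)$, on every connected graph. Local constraints alone impose this limit, even with randomization and a known common interior ball. The order is exact for a common objective, a hub and $n\ge m^5$. The lower bound concerns very high accuracy and sets with long descriptions, and the algorithms are not claimed to be computationally efficient. We leave open the randomized cost at inverse-polynomial accuracy, and whether the logarithmic factor can be removed in general.

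\end{document}
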